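# Demand Curves of the Optimized-Certainty-Equivalent Maximizing Investor with Independent Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal and Teboulle proved two laws of demand for an investor who maximizes an Optimized Certainty Equivalent (OCE). The total risky investment of a complete diversifier falls as the safe return rises, and an independent asset is held exactly when its mean exceeds the safe return. We study how far these laws can be strengthened.

Every positive $C^1$ curve of holdings on a compact interval of positive safe returns, whose total has a negative derivative, is exactly the demand curve of an OCE investor facing $n$ independent assets with $n+1$ positive outcomes each. For $n\ge2$, two outcomes do not suffice. By adding arbitrarily rare but unbounded losses, any market of independent bounded assets can be made *universal*: every such curve on an interval below the smallest mean then occurs in this one market. No market of two or more independent assets with returns bounded below is universal. We also characterize the finite sets of observations, exclusions allowed, that are compatible with independent assets of given means. Restricting the utility to positive combinations of exponential utilities does not change this characterization.

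**Key Words:** Portfolio Selection, Optimized Certainty Equivalent, Comparative Statics, Independent Assets, Revealed Preference

## 1. Introduction

Comparative statics for portfolios with several risky assets are hard to obtain. Within the expected utility model this was shown for wealth effects by Cass and Stiglitz [9] and Hart [13]. Independence of the returns is a natural source of positive results, and it was used in this way by Samuelson [16] and McEntire [15].

Ben-Tal and Teboulle [3] studied these questions for the *Optimized Certainty Equivalent* (see also [2], [4])

$$S_u(Z)=\sup_{\eta\in\mathbb R}\{\eta+Eu(Z-\eta)\}.$$

Let $R=(R_1,\dots,R_n)^T$ be the risky returns, $\rho$ the safe return, $e=(1,\dots,1)^T$, and $s(y)=S_u(y^TR)$. An investor who keeps part of his wealth in the safe asset chooses the risky amounts $y$ by solving

$$\max_{y\ge0}\{s(y)-\rho\,e^Ty\}.\tag{1.1}$$

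We call the solution $y(\rho)$ the *demand*, and $\xi(\rho)=e^Ty(\rho)$ the *portfolio size*. It is proved in [3, Section 5] that $\xi'<0$ when all assets are held. It is proved in [3, Section 6] that an independent asset is held if and only if its mean exceeds $\rho$.

One might expect more to be true for independent assets. With quadratic or exponential utility the problem splits into $n$ separate problems, and each holding decreases in $\rho$. Moreover, once the law of $R$ is fixed, all $n$ functions $y_i(\rho)$ are produced by a single function $u$ of one variable, which suggests relations among them.

Section 2 collects the basic properties of demand, and Section 3 gives a method for constructing utilities. In Section 4 we prove an exact converse to the law $\xi'<0$. Every positive $C^1$ curve with $\xi'<0$ on a compact interval of positive safe returns is a demand curve, for independent assets with $n+1$ positive outcomes each. It follows that the separation theorem of [3, Section 4] fails completely for fully invested investors. We also show that two outcomes per asset are not enough when $n\ge2$.

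Section 5 contains the main result. Arbitrarily close to any market of independent bounded assets there is a *single* market of independent assets in which all these curves occur, on every compact interval below the smallest mean. Only the utility changes from one curve to another. The returns in this market are unbounded below. Section 6 shows that this is unavoidable for $n\ge2$.

Section 7 treats finitely many observations in which some assets may be excluded. Independence then yields a further restriction, and we show that there is no other. The conclusion is the same for utilities with completely monotone derivative, so assumptions such as decreasing absolute risk aversion add nothing to it.

These results resemble the Sonnenschein–Mantel–Debreu theorem [11] and its version for incomplete markets [6]. There the freedom comes from aggregating many agents, whereas here there is one investor. In a complete market, a marginal utility that rationalizes a given payoff can be read off the state prices; see Dybvig [12] and Bernard, Chen and Vanduffel [5]. We use that idea in Section 3. The new step is to make an incomplete market with a product law behave like a complete one along a whole curve, and then to remove the error exactly. When all contingent claim prices vary, expected utility demand is strongly restricted (Kubler, Selden and Wei [14]). Finite tests for translation invariant preferences are given by Chambers, Echenique and Saito [10]. We know of no earlier converse to the laws of [3].

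## 2. Demand Curves: Basic Properties

Let

$$U=\{u\in C^2(\mathbb R):u'>0,\ u''<0,\ u(0)=0,\ u'(0)=1\},$$

and let $U_b$ consist of those $u\in U$ with $u'$ and $u''$ bounded. A *market* is a vector $R$ of $n$ **independent** nondegenerate random variables with finite variances. We write $\mu=ER$. We always assume that $u\in U_b$, or that $u\in U$ and $R$ is bounded below.

The letters $J,J'$ denote compact intervals of positive length, and $e_i$ is the $i$th unit vector. For a $C^1$ function we put $\|g\|=\sup|g|+\sup|g'|$. The space of $C^1$ functions on $\mathbb R$ with finite norm is $C_b^1$.

For $y\ge0$ the supremum defining $s(y)$ is attained at the unique solution $\eta(y)$ of $Eu'(y^TR-\eta)=1$. Clearly $s(0)=0$ and $s(y)\le\mu^Ty$. Put

$$r(y)=E[u'(y^TR-\eta(y))R].$$

**Definition.** A curve $y:J\to(0,\infty)^n$ is *admissible* if it is $C^1$ and $\xi=e^Ty$ satisfies $\xi'<0$ on $J$.

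The next proposition restates results of [3] in the form we need.

**Proposition 2.1**

(a) $s(\tilde y)<s(y)+r(y)^T(\tilde y-y)$ for distinct $y,\tilde y\ge0$, and $\nabla s=r$ on $(0,\infty)^n$.

(b) A vector $y\ge0$ is the demand at $\rho$ if and only if $r_i(y)\le\rho$ for all $i$, with equality when $y_i>0$.

(c) If $y_i=0$ then $r_i(y)=\mu_i$, and if $y_i>0$ then $r_i(y)<\mu_i$. Hence the demand at $\rho$ includes asset $i$ if and only if $\mu_i>\rho$.

(d) If $u\in U_b$ or $R$ is bounded, every positive demand curve on $J$ is admissible.

**Proof:** The function $\Phi(y,\eta)=\eta+Eu(y^TR-\eta)$ is differentiable. It is strictly concave, because no nontrivial linear combination of the $R_i$ is constant. Its gradient at $(y,\eta(y))$ is $(r(y),0)$. This gives (a) and (b).

If $y_i=0$, then $u'(y^TR-\eta)$ is independent of $R_i$. If $y_i>0$, its conditional expectation given $R_i$ is strictly decreasing, so its covariance with $R_i$ is negative. This gives (c).

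In case (d), $\Phi$ is $C^2$ with a negative definite Hessian $H$, and the optimality conditions are

$$E[u'(y^TR-\eta)(1,R)]=(1,\rho e).\tag{2.1}$$

By the implicit function theorem, $y$ and $\eta$ are $C^1$ in $\rho$, and $\xi'=(e,0)^TH^{-1}(e,0)<0$. Q.E.D.

**Proposition 2.2** Let $R=x+BX$ be a market, where $x\in\mathbb R^n$ and $B>0$. Let $y$ be a positive curve on $J$. Suppose $f\in C_b^1$ satisfies $f>0$, $f'<0$ and

$$E[f(y(\rho)^TX)(1,R)]=(1,\rho e),\qquad\rho\in J.$$

Then $y$ is the demand curve of some $u\in U_b$.

**Proof:** Since $Ef(y^TX)=1$, there is $t_0$ with $f(t_0)=1$. Define $u$ by $u(0)=0$ and $u'(t)=f(t_0+t/B)$. Then (2.1) holds with $\eta=y^Tx+Bt_0$. Q.E.D.

## 3. Construction of the Utility Function

We choose $n+1$ outcomes near the diagonal, at widely separated scales. The portfolio value at each of them will move monotonically with $\rho$, through an interval of its own. This lets one function $f$ act as $n+1$ independent unknowns.

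Fix $J\subset\operatorname{int}J'$ and $K\ge1$. Let $Y(J',K)$ be the set of $C^1$ curves on $J'$ with

$$1/K\le y_i\le K,\qquad|y_i'|\le K,\qquad\xi'\le-1/K.$$

Every admissible curve on $J$, extended linearly to a slightly larger interval, belongs to such a set. Put

$$d_k=(10nK^2)^{k-n-1},\qquad b_k=3nKd_k\qquad(k=0,\dots,n+1).$$

For a fixed $\sigma\in(0,d_0]$ define

$$a_0=-d_0e,\qquad a_k=d_ke+\sigma(e_k-e/n)\quad(k=1,\dots,n).$$

For $k\ge1$ the coordinates of $a_k$ lie in $[d_k/2,2d_k]$.

The vectors $(1,a_k)$ form a basis of $\mathbb R^{n+1}$. Indeed, suppose $\sum\alpha_k(1,a_k)=0$. Projecting on $e^\perp$ gives $\alpha_1=\dots=\alpha_n$. Then $\alpha_0=-n\alpha_1$ and $\alpha_1\sum_{k=1}^n(d_k+d_0)=0$.

Let $y\in Y(J',K)$ and $z_k(\rho)=y(\rho)^Ta_k$. Since $|y_k'-\xi'/n|\le2K$, we have

$$z_0'\ge d_0/K,\qquad z_k'\le-d_0\ \ (1\le k\le n),\qquad z_k\le b_k-d_0\ \ (0\le k\le n).\tag{3.1}$$

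Also, if $x\ge-d_0e$ and some coordinate of $x$ is at least $d_{k+1}/2$, then

$$y(\rho)^Tx\ge\frac{d_{k+1}}{2K}-nKd_0\ge4nKd_k>b_k.\tag{3.2}$$

Given a square integrable random vector $X$, define $T:C_b^1\to C^1(J';\mathbb R^{n+1})$ by

$$Tg(\rho)=E[g(y(\rho)^TX)(1,X)].$$

**Lemma 3.1** Let $q_0,\dots,q_n$ be affine functions, positive on $J'$, with $q_0'<0$ and $q_k'>0$ for $k\ge1$. There is $\varepsilon_0>0$, depending only on $n,J,J',K,\sigma$ and the $q_k$, with the following property.

Let $y\in Y(J',K)$. Let $X$ be square integrable with $P_k:=P(X=a_k)>0$ and

$$E\big[(1+|X|)^2;\ X\ne a_k,\ y(\rho)^TX<b_k\big]\le\varepsilon_0P_k\qquad(\rho\in J',\ 0\le k\le n).\tag{3.3}$$

Let $F\in C^1(J';\mathbb R^{n+1})$ satisfy

$$\Big\|F-\sum_kq_k(1,a_k)\Big\|\le\varepsilon_0.\tag{3.4}$$

Then there is $f\in C_b^1$ with $f>0$, $f'<0$ and $Tf=F$ on $J$.

**Proof:** Below, $C$ denotes constants that depend only on the data on which $\varepsilon_0$ may depend.

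Let $g\in C_b^1$ vanish on $[b_k,\infty)$. Separating the event $X=a_k$, write

$$Tg/P_k=g(z_k)(1,a_k)+N_kg.$$

The derivative of $Tg$ is $E[g'(y^TX)(y'^TX)(1,X)]$, and both $g$ and $g'$ vanish on $[b_k,\infty)$. Hence (3.3) gives

$$\|N_kg\|\le C\varepsilon_0\|g\|.\tag{3.5}$$

By (3.1), $q_k\circ z_k^{-1}$ is positive and decreasing on $I_k=z_k(J')$, with norm at most $C$. Since $\max I_k\le b_k-d_0$, it extends to a nonincreasing $g_k\in C_b^1$ that vanishes on $[b_k,\infty)$ and has $\|g_k\|\le C$.

Let $\mathcal B$ be the Banach space of $\varphi=(\varphi_0,\dots,\varphi_n)\in C^1(J';\mathbb R^{n+1})$ that vanish, together with their derivatives, at both ends of $J'$. Let $G_k\varphi$ equal $\varphi_k\circ z_k^{-1}$ on $I_k$ and zero elsewhere. Then $G_k\varphi\in C_b^1$ and $\|G_k\varphi\|\le C\|\varphi\|$. If

$$\|\varphi\|<\min_k|q_k'|,\tag{3.6}$$

then each $g_k+G_k\varphi$ is nonincreasing. It vanishes on $[b_k,\infty)$, so it is also nonnegative.

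Let $f_*$ be a positive multiple of $1/(1+\exp t)$ with $\|Tf_*\|\le\varepsilon_0$. Put

$$f=f_*+\sum_k(g_k+G_k\varphi)/P_k.$$

Let $V$ be the invertible matrix with columns $(1,a_k)$. Then $Tf-F=V\varphi+N\varphi+\Delta$, where

$$N=\sum_kN_kG_k,\qquad\Delta=Tf_*+\sum_kN_kg_k+\sum_kq_k(1,a_k)-F.$$

By (3.4) and (3.5), both $\|N\|$ and $\|\Delta\|$ are at most $C\varepsilon_0$.

Fix a smooth function $\chi$ that equals $1$ on $J$ and is supported in $\operatorname{int}J'$. For small $\varepsilon_0$ the map

$$\varphi\mapsto-\chi V^{-1}(N\varphi+\Delta)$$

is a contraction of $\mathcal B$, and its fixed point has norm at most $C\varepsilon_0$. For this $\varphi$ we have $Tf=F$ on $J$. Taking $\varepsilon_0$ small also ensures (3.6), so that $f\ge f_*>0$ and $f'\le f_*'<0$. Q.E.D.

## 4. Effect of a Change in the Safe Return: A Converse

**Theorem 4.1** Let $J\subset\operatorname{int}J'$, $J'\subset(0,\infty)$ and $K\ge1$. There is a market, in which each asset takes $n+1$ positive values, such that every $y\in Y(J',K)$ agrees on $J$ with the demand curve of some $u\in U_b$.

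Consequently, a positive curve on $J\subset(0,\infty)$ is a demand curve for some market and some $u\in U_b$ if and only if it is admissible.

**Proof:** Choose $\rho_0\in(0,\min J')$. Put $D=\sum_{k=1}^n(d_k+d_0)$, and take $B>n(\max J'-\rho_0)/D$. The functions

$$q_1=\dots=q_n=\frac{\rho-\rho_0}{BD},\qquad q_0=1-nq_1$$

satisfy the hypotheses of Lemma 3.1. Since $\sum_{k=1}^n(a_k-a_0)=De$, we have

$$F:=\sum_kq_k(1,a_k)=\Big(1,\ a_0+\frac{\rho-\rho_0}{B}e\Big).$$

Let $L_1,\dots,L_n$ be independent, with $P(L_i=k)$ proportional to $\varepsilon^{n-k}$ for $k=0,\dots,n$. Let $X_i$ be the $i$th coordinate of $a_{L_i}$, and set

$$R=\rho_0e+B(X-a_0).$$

The $R_i$ are independent, and each takes $n+1$ positive values.

By (3.2), $y(\rho)^TX<b_k$ forces $L_i\le k$ for every $i$. The event in (3.3) therefore has probability at most

$$P(L_1\le k)^n-P(L_1=k)^n\le\big((1-\varepsilon)^{-n}-1\big)P_k.$$

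So (3.3) holds for small $\varepsilon$, simultaneously for all $y\in Y(J',K)$. Lemma 3.1 gives $f$ with $Tf=F$ on $J$, which says that $E[f(y^TX)(1,R)]=(1,\rho e)$. Now apply Proposition 2.2. The necessity of admissibility is Proposition 2.1(d). Q.E.D.

**Remark 4.1** The constant $B$ does not depend on $\sigma$, and the $R_i$ differ by at most $B\sigma$ from independent, identically distributed variables. Thus the market can be taken arbitrarily close to one in which, as in Samuelson's theorem [16], every investor holds equal amounts of all risky assets.

The separation theorem of [3] concerns the utilities $u_\alpha(t)=u(\alpha t)/\alpha$. It states that the composition $y/\xi$ depends neither on the risk index $\alpha$ nor on the wealth $w$, provided the safe asset is held. Without this proviso the composition is arbitrary.

**Corollary 4.1** Let $\rho>0$ and $0<\kappa_0<\kappa_1$. Let $\pi$ be a $C^1$ map from $[\kappa_0,\kappa_1]$ to $\{x>0:e^Tx=1\}$. There are a market with $n+1$ positive outcomes per asset and a utility $u\in U_b$ such that, whenever $\alpha w\in[\kappa_0,\kappa_1]$, the investor with utility $u_\alpha$ and wealth $w$ holds the portfolio $w\pi(\alpha w)$.

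**Proof:** For $\kappa\in[\kappa_0,\kappa_1]$ put $\lambda=\rho+1+\kappa_1-\kappa$ and $y(\lambda)=\kappa\pi(\kappa)$. This curve is admissible, so Theorem 4.1 realizes it.

The OCE functional of $u_\alpha$ is $s(\alpha y)/\alpha$. With $z=\alpha y$, the investor therefore maximizes

$$s(z)-\rho e^Tz=\big(s(z)-\lambda e^Tz\big)+(\lambda-\rho)e^Tz$$

over $z\ge0$, $e^Tz\le\alpha w$. For $\kappa=\alpha w$, both terms are maximal at $z=y(\lambda)$. Q.E.D.

An explicit solution for one asset with two outcomes is given in [3, Section 6]. Several such assets do not suffice for Theorem 4.1.

**Proposition 4.1** Let $n\ge2$. On every $J$ there is an admissible curve that is not a demand curve for any $u\in U$ in any market with two outcomes per asset.

**Proof:** Consider a positive demand curve in such a market, and put $m(x)=-u''(y^Tx-\eta)P(R=x)$. Differentiating (2.1) gives

$$\sum_xm(x)(y'^Tx-\eta')(1,x)=-(0,e).$$

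Hence, for every $v\perp e$,

$$\sum_{x,\tilde x}m(x)m(\tilde x)\,[v^T(x-\tilde x)]\,[y'^T(x-\tilde x)]=0.\tag{4.1}$$

Let $W$ be the compact set of unit vectors whose coordinates are neither all positive nor all negative. No element of $W$ is parallel to $e$. So for any $3^n$ elements of $W$, some unit vector $v\perp e$ is orthogonal to none of them. By compactness of $W^{3^n}$, there are $c>0$ and a finite set $\Sigma=-\Sigma\subset e^\perp$ such that $v$ can always be taken in $\Sigma$, with $|v^T\omega|>c$ for each of the given elements $\omega$.

Choose an admissible curve whose velocity is, for each $v\in\Sigma$, at some point a positive multiple of $v-ce/\sqrt n$. Such a curve is obtained by adding to $e$ a small multiple of the integral of a polygonal path through these vectors.

Suppose this is a demand curve. Let $\delta>0$ be the vector of differences between the high and low outcomes. Every nonzero $x-\tilde x$ other than $\pm\delta$ has its direction in $W$. There are fewer than $3^n$ such differences, and at least one because $n\ge2$. Choose $v\in\Sigma$ for these directions, with the sign for which $v^T\delta\le0$.

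At the corresponding point of the curve, the terms of (4.1) with $x-\tilde x=\pm\delta$ are nonnegative. All other terms with $x\ne\tilde x$ are positive. This is a contradiction. Q.E.D.

Thus for two assets the least number of outcomes is exactly three. For $n\ge3$ it lies between $3$ and $n+1$, and we do not determine it.

## 5. A Universal Market

**Definition.** A market is *universal* if every admissible curve on every $J\subset(-\infty,\min_i\mu_i)$ is the demand curve of some $u\in U_b$ in this market.

By Proposition 2.1(c),(d), no other positive curve can be the demand curve of a utility in $U_b$. In a universal market, therefore, the two laws of [3] describe the positive demand curves completely.

We measure the distance between probability laws by

$$\operatorname{dist}(\nu,\tilde\nu)=\int(1+|x|)^2\,d|\nu-\tilde\nu|(x).$$

This controls total variation and the first two moments. The laws with finite second moments are complete for it.

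**Theorem 5.1** For every market $R^0$ with bounded returns and every $\delta>0$, there is a universal market whose law is within $\delta$ of the law of $R^0$.

**Proof:** We add, stage by stage, rare and remote copies of the outcomes of Section 3. We may assume $\delta$ is so small that all laws within $\delta$ of $R^0$ have nondegenerate marginals.

*Step 1: Tasks.* A *task* is a quadruple $(J,J',K,\rho^+)$. Here $J\subset\operatorname{int}J'$ have rational endpoints, $K\ge1$ is an integer, and $\rho^+>\max J'$ is rational. To each task attach the vectors $a_k$ with $\sigma=d_0$, and affine functions $q_k$ defined by

$$q_1=\dots=q_n=\theta(\rho-\min J'+1),\qquad(1+d_0)q_0+\Big(n-\sum_{k=1}^nd_k\Big)q_1=\rho^+-\rho.$$

Take $\theta>0$ so small that $q_0>0$ on $J'$, $q_0'<0$, and $Q:=\sum_kq_k$ has $Q'<0$. Then

$$\sum_kq_k(1,a_k)=Q(1,e)+\big(0,(\rho-\rho^+)e\big).\tag{5.1}$$

Lemma 3.1 assigns a number $\varepsilon_0$ to the task.

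List the tasks in a sequence in which each occurs infinitely often. Fix a nonincreasing $\zeta\in C_b^1$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$.

*Step 2: Stage $j$.* Suppose the bounded market $R^{j-1}$ has been defined. Let $m=ER^{j-1}$, and consider the $j$th task. If $\rho^+\ge\min_im_i$, skip the stage, putting $R^j=R^{j-1}$ and $\delta_j=\delta$.

Otherwise let $c=m-\rho^+e>0$, and choose

$$B\ge2j\big(1+\operatorname{ess\,sup}|R^{j-1}-m|\big).$$

The *stage $j$ coordinates* of a return vector $R$ are

$$X=e+(R-m)/B.$$

For $R=R^{j-1}$ we have $|X-e|\le1/(2j)$. Obtain $R^j$ by modifying each coordinate $X_i$, using independent randomizations, as follows:

- With probability $\varepsilon^{n+1-k}$, replace it by the $i$th coordinate of $a_k$, for $k=0,\dots,n$.
- With probability $p=\varepsilon^{n(n+1)+1}$, replace it by $-Mc_i$. We call this a *crash*.
- Otherwise leave it unchanged.

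The assets remain independent. All replacement values are less than $1$, so the means decrease.

We claim that $M$ and $\varepsilon$ can be chosen so that the following hold for $R=R^j$ and all $y\in Y(J',K)$, even with the right sides halved:

(i) Inequality (3.3) holds with $1/j$ in place of $\varepsilon_0$, and all $P_k>0$.

(ii) $\|T\zeta/(pM)-(0,-c)\|\le1/j$.

(iii) $E[(1+|X|)^2;\ |X-e|>1/j]\le1/j$.

(iv) $|ER-m|\le1/j$.

First take $M$ so large that $M\min_ic_i/K\ge2nK+2$. Then $y^TX\le-2$ if there is a crash, and $y^TX\ge-nKd_0\ge-1$ if there is none. So $\zeta(y^TX)$ is the indicator of a crash, and $T\zeta$ depends neither on $y$ nor on $\rho$. As $\varepsilon\to0$,

$$\frac{T\zeta}{pM}\to\Big(\frac nM,\ -c+\frac{n-1}{M}e\Big).$$

This gives (ii) for a large $M$, which we now fix, and all small $\varepsilon$.

For (i), note that $P_k=\varepsilon^{n(n+1-k)}\ge p/\varepsilon$. Crashes therefore contribute $O(\varepsilon)P_k$ to the left side of (3.3). An unchanged coordinate is at least $1/2=d_{n+1}/2$. So if there is no crash, (3.2) shows that $y^TX<b_k$ requires every coordinate to have been replaced with an index at most $k$. Apart from $X=a_k$, such outcomes have probability at most $((1-\varepsilon)^{-n}-1)P_k$. Thus (i) holds for small $\varepsilon$.

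Conditions (iii) and (iv) also hold for small $\varepsilon$, because the probability of any replacement tends to zero. For the same reason, the distance between the laws of $R^j$ and $R^{j-1}$ tends to zero.

The quantities in (i)–(iv), and the derivative involved in (ii), are integrals of functions bounded by a constant times $(1+|R|)^2$. The constant depends on the stage but not on $y$ or $\rho$. Hence there is $\delta_j>0$ such that (i)–(iv) hold, in the stage $j$ coordinates, for every law within $\delta_j$ of the law of $R^j$.

*Step 3: The limit.* At stage $j$ take $\varepsilon$ so small that the law moves by less than $2^{-j}\min(\delta,\delta_1,\dots,\delta_{j-1})$. The laws then converge. A limit of product laws in total variation is a product law, so the limit is the law of a market $R$ within $\delta$ of $R^0$. It satisfies (i)–(iv) for every stage that was not skipped, and $ER\le ER^j$ for all $j$.

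*Step 4: Universality.* Let $y$ be admissible on an interval below $\min_iER_i$. After extending $y$ slightly, we can find a task such that $J$ contains this interval, $y\in Y(J',K)$, and $\rho^+<\min_iER_i$. This task is never skipped.

Since $Q$ and $\xi$ both have negative derivatives, there is a nonincreasing $h\in C_b^1$ with $h(\xi(\rho))=-Q(\rho)$ on $J'$.

Let $j\to\infty$ through the stages devoted to this task, and let $X$ denote the stage $j$ coordinates of the limit market. The function $h$ stays fixed. Both $h$ and $h'$ are bounded and locally uniformly continuous, so (iii) gives

$$Th\to h(\xi)(1,e)=-Q(1,e)\quad\text{in }C^1(J').$$

Put

$$F=(0,\rho e-ER)-Th-T\zeta/(pM).$$

By (ii), (iv) and the identity $c=m-\rho^+e$, the function $F$ converges in $C^1(J')$ to the right side of (5.1). Fix one of these stages so late that (3.3) and (3.4) hold and $B>\sup|h|$. Lemma 3.1 gives $f_1$ with $Tf_1=F$ on $J$. Set

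$$g=f_1+h+\zeta/(pM),\qquad f=1+g/B.$$

Then $f\in C_b^1$, $f>0$ and $f'<0$. On $J$ we have $Tg=(0,\rho e-ER)$. Since $R=m-Be+BX$, it follows that

$$Ef(y^TX)=1,\qquad E[f(y^TX)R]=ER+E[g(y^TX)X]=\rho e.$$

Proposition 2.2 completes the proof. Q.E.D.

**Remark 5.1** At each stage the new outcomes are chosen before their probabilities. The tails can therefore be made very light, for instance so that $E\exp|R|^2<\infty$.

## 6. The Case of Limited Liability

A market with returns bounded below has no demand at all at very low safe returns, so it cannot be universal as defined above. We prove much more: for $n\ge2$ it fails on every interval, however short.

The reason is the following lemma. In such a market, an investor who gains almost nothing from diversification has almost constant returns to scale.

**Lemma 6.1** Let $R$ be a market bounded below, with $n\ge2$. Let $u_\nu\in U$ have OCE functionals $s_\nu$. If

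$$s_\nu(e_1+e_2)-\tfrac12s_\nu(2e_1)-\tfrac12s_\nu(2e_2)\to0,\tag{6.1}$$

then $2s_\nu(e_1)-s_\nu(2e_1)\to0$.

**Proof:** It suffices to prove the conclusion along a subsequence of any given subsequence. Let

$$Z_\nu=2R_1-\eta_\nu,\qquad\tilde Z_\nu=2R_2-\tilde\eta_\nu,\qquad W_\nu=R_1-\theta_\nu,$$

where the shifts are optimal. Thus $u_\nu'$ has expectation $1$ at each of these variables. Let $\underline R$ and $\overline R\le\infty$ be the ends of the support of $R_1$. Since $u_\nu'$ is strictly decreasing and $u_\nu'(0)=1$, each of $W_\nu$ and $Z_\nu-W_\nu$ takes both signs. Therefore

$$\underline R<\theta_\nu<\overline R,\qquad\underline R<\eta_\nu-\theta_\nu<\overline R.\tag{6.2}$$

*Case 1: $\eta_\nu\to\infty$.* Then $P(Z_\nu<0)\to1$, and $u_\nu'(Z_\nu)\ge1$ on this event. Proposition 2.1(a) with $\tilde y=0$ gives

$$\tfrac12s_\nu(2e_1)\ge E[u_\nu'(Z_\nu)R_1]\ge\underline R+E[R_1-\underline R;\ Z_\nu<0]\to\mu_1.$$

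By concavity, $s_\nu(2e_1)\le2s_\nu(e_1)\le2\mu_1$, and the conclusion follows.

*Case 2: $\eta_\nu$ is bounded.* By (6.2) we may assume $\eta_\nu\to\eta$ and $\theta_\nu\to\theta$, with

$$0\in[\underline R-\theta,\ \overline R-\theta]\subset I:=[2\underline R-\eta,\ 2\overline R-\eta].\tag{6.3}$$

We first show that $u_\nu$ becomes linear on $I$. Using the shift $(\eta_\nu+\tilde\eta_\nu)/2$ for $e_1+e_2$, we see that the expression in (6.1) is at least

$$E\Big[u_\nu\Big(\frac{Z_\nu+\tilde Z_\nu}2\Big)-\frac{u_\nu(Z_\nu)+u_\nu(\tilde Z_\nu)}2\Big]=\frac12\int|u_\nu''(t)|\,k_\nu(t)\,dt,$$

where

$$k_\nu(t)=E\big[\min(|Z_\nu-t|,|\tilde Z_\nu-t|);\ t\text{ lies between }Z_\nu\text{ and }\tilde Z_\nu\big].$$

Let $A$ be a compact subinterval of $\operatorname{int}I$. There is $c>0$ such that, for $t\in A$ and large $\nu$, each of the events

$$Z_\nu\ge t+c,\qquad Z_\nu\le t-c,\qquad|\tilde Z_\nu-t|\ge c$$

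has probability at least $c$. For the third event this uses only that $R_2$ is nondegenerate. By independence, $k_\nu\ge c^3$ on $A$. Hence $\int_A|u_\nu''|\to0$.

Also $u_\nu'(t)\le1/P(Z_\nu\le t)\le1/c$ on $A$. Along a subsequence, therefore, $u_\nu'$ converges locally uniformly on $\operatorname{int}I$ to a constant $\gamma$. Between $0$ and any $t\in\operatorname{int}I$ we have $0<u_\nu'\le\max(1,u_\nu'(t))$. Since $0\in I$, it follows that $u_\nu(t)\to\gamma t$ locally uniformly on $\operatorname{int}I$.

Now truncate $Z_\nu$ to an interval $[\alpha,\beta]\subset\operatorname{int}I$. By concavity, this changes $Eu_\nu(Z_\nu)$ by at most

$$E[u_\nu'(Z_\nu)(\alpha-Z_\nu)_+]+u_\nu'(\beta)E(Z_\nu-\beta)_+.$$

The first term is at most $(\alpha-2\underline R+\eta_\nu)_+$, because $Eu_\nu'(Z_\nu)=1$. Both terms tend to zero if we let $\nu\to\infty$ and then let $[\alpha,\beta]$ exhaust $\operatorname{int}I$. Hence

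$$Eu_\nu(Z_\nu)\to\gamma(2\mu_1-\eta).$$

By (6.3) the same argument gives $Eu_\nu(W_\nu)\to\gamma(\mu_1-\theta)$. Thus

$$2s_\nu(e_1)-s_\nu(2e_1)\to(1-\gamma)(2\theta-\eta).$$

If $0\in\operatorname{int}I$, then $\gamma=1$. Otherwise $0$ is a common left endpoint or a common right endpoint of the two intervals in (6.3), and then $\eta=2\theta$. Q.E.D.

**Theorem 6.1** Let $R$ be a market bounded below, with $n\ge2$. On every interval $J$ there is an admissible curve that is not the demand curve of any $u\in U$ in this market.

**Proof:** Let $J=[\rho_2,\rho_1]$, and let $\xi$ be affine with $\xi(\rho_1)=1$ and $\xi(\rho_2)=2$. Choose admissible curves $y^\nu$, all of size $\xi$, with two properties. First, $y^\nu(\rho_1)\to e_1$. Second, while $\xi\in[2-1/\nu,2]$, the curve $y^\nu$ passes within $o(1)$ of each of $2e_1$, $2e_2$ and $e_1+e_2$.

Suppose each $y^\nu$ is the demand curve of some $u_\nu\in U$. The functions $s_\nu$ are Lipschitz on $y\ge0$, uniformly in $\nu$, because $\operatorname{ess\,inf}R_i\le r_i\le\mu_i$. Along the curve we have $ds_\nu=\rho\,d\xi$. Therefore each of $s_\nu(2e_1)$, $s_\nu(2e_2)$ and $s_\nu(e_1+e_2)$ equals

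$$s_\nu(e_1)+\frac{\rho_1+\rho_2}2+o(1),$$

and (6.1) holds.

On the other hand, Proposition 2.1(a) with $\tilde y=0$ gives $s_\nu(y^\nu(\rho_1))\ge\rho_1$. Hence

$$2s_\nu(e_1)-s_\nu(2e_1)\ge\frac{\rho_1-\rho_2}2-o(1).$$

This contradicts Lemma 6.1. Q.E.D.

So a market with positive returns can serve a whole class $Y(J',K)$, as in Theorem 4.1, but for $n\ge2$ it cannot serve all admissible curves on any interval.

## 7. The Case of Excluded Assets

We now allow the safe return to cross the means, and consider finitely many observations. We do not characterize whole curves in this setting.

Let $\mu\in(0,\infty)^n$ and $\max_i\mu_i>\rho_1>\dots>\rho_m>0$. Let $y^1,\dots,y^m\ge0$ be given portfolios. Define

$$S_j=\{i:\mu_i>\rho_j\},\qquad r_i^j=\min(\rho_j,\mu_i).$$

**Theorem 7.1** The following are equivalent.

(a) For some market with mean $\mu$ and some utility, $y^j$ is the demand at $\rho_j$ for every $j$.

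(b) The support of $y^j$ is $S_j$ for every $j$, and there are numbers $\eta_j$ with

$$\eta_l<\eta_j+(r^j)^T(y^l-y^j)\qquad(l\ne j).\tag{7.1}$$

(c) Statement (a) holds with positive, finitely valued returns and with

$$u'(t)=\sum_{\omega=1}^N\gamma_\omega\exp(-\Lambda_\omega t),\qquad\gamma_\omega,\Lambda_\omega>0.$$

The inequalities (7.1) are those of Afriat [1] in their quasilinear form [7]. The content of the theorem is that the OCE form, independence and the special utilities in (c) together impose nothing beyond (b).

**Proof:** Clearly (c) implies (a). If (a) holds, Proposition 2.1 gives the supports and shows that $r(y^j)=r^j$. The $r^j$ are distinct, hence so are the $y^j$, and (7.1) holds with $\eta_j=s(y^j)$.

Assume (b). Assets outside $S_m$ are never held. They may be given any positive two-valued laws with the right means, and we ignore them.

For each $j$ choose a block of $|S_j|+1$ positive points $x_\omega$ near $r^j$. They are to agree with $r^j$ outside $S_j$ and to have barycenter $r^j$. Their restrictions to $S_j$ are to be affinely independent and to form a chain that is strictly ordered in every coordinate. A small homothetic copy of the points $a_k$ of Section 3, in dimension $|S_j|$, will do.

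Write $j(\omega)$ for the block of $\omega$, and put $S(\omega)=S_{j(\omega)}$ and

$$\beta_\omega=(y^{j(\omega)})^Tx_\omega-\eta_{j(\omega)}.$$

If the blocks are small enough, the points can be numbered $\omega=1,\dots,N$, block after block, so that

$$\mu_i>x_{\omega,i}>x_{\omega',i}\qquad\text{for }i\in S(\omega),\ \omega'>\omega.$$

By (7.1) we may also arrange that

$$(y^l)^Tx_\omega-\eta_l>\beta_\omega\qquad(l\ne j(\omega)).\tag{7.2}$$

Let $p_\omega>0$ with $\sum p_\omega\le1/2$. Take the $R_i$ independent. Let $R_i=x_{\omega,i}$ with probability $p_\omega$ for each $\omega$ with $i\in S(\omega)$. Put the remaining mass at the point that makes $ER_i=\mu_i$. This point lies in $[\mu_i,2\mu_i]$. Define

$$f_\omega(t)=p_\omega^{-|S(\omega)|}\exp\big(-\Lambda_\omega(t-\beta_\omega)\big),$$

$$A_{l\omega}=E\big[f_\omega\big((y^l)^TR-\eta_l\big)\,(1,R_{S_l})\big].$$

The outcomes that contribute to $A_{l\omega}$ are of three kinds.

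1. If $l=j(\omega)$, the event that $R$ agrees with $x_\omega$ on $S_l$ contributes exactly $(1,x_{\omega,S_l})$.

2. Among the other outcomes, those in which some asset takes a value with index $\omega'>\omega$ have probability at most $n\sum_{\omega'>\omega}p_{\omega'}$.

3. In all remaining outcomes $R\ge x_\omega$. If $l=j(\omega)$, some coordinate in $S_l$ exceeds that of $x_\omega$ by a fixed positive amount. Together with (7.2), this gives $(y^l)^TR-\eta_l\ge\beta_\omega+d$. The contribution is at most $Cp_\omega^{-n}\exp(-\Lambda_\omega d)$, where $C$ and $d>0$ do not depend on the $p$'s and $\Lambda$'s.

Choose $p_1,\Lambda_1,p_2,\Lambda_2,\dots$ in this order. Taking $\Lambda_\omega$ large makes the third contribution small. Taking all later probabilities small makes the second contribution small, since $R$ stays in a fixed bounded set.

The square matrix $(A_{l\omega})$ can thus be made arbitrarily close to the invertible block diagonal matrix whose $l$th block has columns $(1,x_{\omega,S_l})$, $j(\omega)=l$. Consider the system

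$$\sum_\omega c_\omega A_{l\omega}=(1,\rho_le),\qquad l=1,\dots,m.$$

For the block diagonal matrix its solution is $c_\omega=1/(|S(\omega)|+1)$. So the actual system also has a positive solution.

Put $f=\sum c_\omega f_\omega$, choose $t_0$ with $f(t_0)=1$, and define $u$ by $u(0)=0$ and $u'(t)=f(t+t_0)$. Then $r_i(y^l)=\rho_l$ for $i\in S_l$. For $i\notin S_l$, independence gives $r_i(y^l)=\mu_i\le\rho_l$. By Proposition 2.1(b), $y^l$ is the demand at $\rho_l$. Q.E.D.

The utilities in (c) have completely monotone derivatives. They exhibit mixed risk aversion in the sense of [8], and in particular nonincreasing absolute risk aversion.

**Corollary 7.1** If $\rho_1<\min_i\mu_i$, then (c) holds if and only if all $y^j$ are positive and $e^Ty^1<\dots<e^Ty^m$.

**Proof:** Here $r^j=\rho_je$. Adding (7.1) for $(j,l)$ and $(l,j)$ shows that the sizes increase. Conversely, take $\eta_j=\psi(e^Ty^j)$, where $\psi$ is strictly concave with $\psi'(e^Ty^j)=\rho_j$. Q.E.D.

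When a threshold is crossed, (7.1) says more than the two laws of [3]. It implies

$$\sum_i(y_i^l-y_i^j)\big(\min(\rho_j,\mu_i)-\min(\rho_l,\mu_i)\big)>0\qquad(l\ne j).\tag{7.3}$$

For example, let $\mu=(1.20,1.02)$, with $y^1=(2,0)$ at $\rho_1=1.10$ and $y^2=(1,2)$ at $\rho_2=1.01$. Both portfolios obey the threshold rule, and the size grows as the safe return falls. But the left side of (7.3) is $-0.07$, so no OCE investor facing independent assets with these means chooses both.
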